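\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defu}[prop]{Definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Vol}{Vol}

\begin{document}
\title{The probability that two random quantum measurements are stochastically comparable, and boxed plane partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum measurement on $\mathbb{C}^d$ with $n+1$ outcomes is a point on a matrix version of the $n$-probability simplex. Take two independent, uniformly distributed measurements. We show that the probability that the second stochastically dominates the first in every state equals the proportion of plane partitions in an $nd\times nd\times d$ box that are supported on the Catalan staircase dilated by $d$. For fixed $d$ it is asymptotic to an explicit multiple of $n^{-d(d+1)/2}$. The formula follows from an identity in law, valid along every monotone path of indices, between the inertia of differences of two random measurements and the height function of a uniformly random boxed plane partition. For the monotone likelihood ratio order and fixed $d$, the probability is $(n!)^{-d^2}$ up to a factor exponential in $n$.
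\end{abstract}

\section{Introduction}

One way to measure how restrictive a stochastic order is, is to ask how often it compares two distributions chosen at random. Fried \cite{Fr} answered this for independent uniform points on the $n$-probability simplex: the probability is $\frac{2}{n+1}$ for first order stochastic dominance $\leq_s$, and $\frac{2}{(n+1)!}$ for the monotone likelihood ratio order $\leq_r$. The first value reflects the basic fact of two-sample rank statistics, that two independent uniform samples interleave like a uniformly random lattice path (see \cite{GK}).

In quantum theory the coordinates of a point on the simplex become positive semidefinite complex $d\times d$ matrices that sum to the identity. Such a point is a measurement, and it assigns an outcome distribution to every state. Both orders extend to measurements by requiring them in every state. However, the partial sums are now matrices that cannot be sorted, so there is no interleaving to count.

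In this paper we show that the lattice path is replaced by a boxed plane partition. Let $A_a$ and $B_b$ be the partial sums of two independent Haar random rank one measurements. Our main result (Theorem \ref{thm:main}) says that, along any path on which $a$ and $b$ are nondecreasing, the numbers of negative eigenvalues of $A_a-B_b$ have exactly the joint law of the heights of a uniformly random boxed plane partition. For independent uniform measurements $X,Y$ with $n+1$ outcomes it gives, for all $n$ and $d$,
$$
P[X\leq_s Y]=\frac{\#\{\text{plane partitions of height}\leq d\text{ on the staircase }(n-1,\ldots,1)\text{ dilated by }d\}}{\#\{\text{plane partitions of height}\leq d\text{ on the }nd\times nd\text{ square}\}}
$$
(Theorem \ref{thm:exact}). For $d=1$ this is the $n$th Catalan number divided by $\binom{2n}{n}$. We deduce that $P[X\leq_sY]=(n+1)^{-d(d+1)/2}e^{O(d^2)}$ uniformly in $n$ and $d$ (Proposition \ref{prop:bounds}), and we find the limiting constant for each fixed $d$ (Theorem \ref{thm:asym}). For the monotone likelihood ratio order our result is less precise: for fixed $d$ the probability is $(n!)^{-d^2}e^{O(n)}$ (Theorem \ref{thm:mlr}). Thus, to leading order, the two classical probabilities are raised to different powers, $d(d+1)/2$ and $d^2$.

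Comparability of random probability vectors has also been studied for the hazard rate order \cite{Fr2} and for majorization and its variants \cite{CCGO}, including spectra of random quantum states \cite{JKM}. Random measurements are studied in \cite{HJN}, where the question about pairs is whether they are compatible. We know of no earlier formula for the probabilities above when $d\geq2$ and $n$ is arbitrary. The exponent $d(d+1)/2$ is that of nonintersecting paths near a wall \cite{KGV}. It could be anticipated from the theory of random walks in cones \cite{DeW}, which does not give exact values or uniformity in $d$. The closest relatives of Theorem \ref{thm:main} that we know of are the dualities of Borodin and Olshanski \cite{BO} between single continuous and discrete determinantal ensembles. Our proof uses three known tools: the law of the spectrum after a rank one perturbation \cite{FR,DiW}, the unitary equivalence of Wiener--Hopf and Toeplitz operators \cite{Ro}, and the Lindstr\"om--Gessel--Viennot lemma \cite{GV}.

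The next section introduces the objects involved and the first two of these tools.

\section{Preliminaries}

Throughout, $n$ and $d$ are positive integers. For Hermitian $d\times d$ matrices, $Z\succeq Z'$ means that $Z-Z'$ is positive semidefinite, $\|Z\|$ is the operator norm, and $\nu(Z)$ is the number of negative eigenvalues of $Z$. We write $V(x)=\prod_{i<j}(x_j-x_i)$. We shall often use Andr\'eief's identity for $d\times d$ determinants,
$$
\det\Big[\int f_ig_j\Big]=\frac1{d!}\int\det[f_i(x_k)]\det[g_j(x_k)]\,dx_1\cdots dx_d .
$$

\begin{defu}
The \textbf{matrix $n$-probability simplex} is
$$
\Delta^n_d=\{(X_0,\ldots,X_n)\;|\;X_i\in\mathbb{C}^{d\times d},\;X_i\succeq0,\;X_0+\cdots+X_n=I\}.
$$
Its points are called \textbf{measurements} (or POVMs). Volume and uniformity refer to Lebesgue measure in the $nd^2$ real coordinates of $X_1,\ldots,X_n$. A \textbf{state} is a matrix $\rho\succeq0$ of trace $1$, and the \textbf{outcome distribution} of $X$ in $\rho$ is $X(\rho)=(\tr\rho X_0,\ldots,\tr\rho X_n)$.
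\end{defu}

\begin{defu}\label{def:frame}
Let $M\geq d$ and let $g_1,\ldots,g_M\in\mathbb{C}^d$ be independent standard Gaussian vectors, that is, with density $\pi^{-d}e^{-|g|^2}$. Put $S=\sum_ig_ig_i^*$ and $v_i=S^{-1/2}g_i$. We call $(v_1v_1^*,\ldots,v_Mv_M^*)$ a \textbf{Haar rank one measurement} with $M$ outcomes. Its \textbf{partial sums} are $A_a=\sum_{i\leq a}v_iv_i^*$, $0\leq a\leq M$.
\end{defu}

Given $S$, the law of the matrix $(g_1,\ldots,g_M)$ is invariant under right multiplication by $U(M)$. Hence $(v_1,\ldots,v_M)$ is independent of $S$ and is distributed as the first $d$ rows of a Haar unitary matrix. By \cite{Go}, the density of $S$ on the positive definite cone is
\begin{equation}\label{eq:wishart}
\frac{(\det S)^{M-d}e^{-\tr S}}{\Gamma_d(M)},\qquad\text{where }\ \Gamma_d(M)=\pi^{d(d-1)/2}\prod_{j=0}^{d-1}\Gamma(M-j).
\end{equation}
The ensembles of \cite{HJN} are obtained by merging consecutive outcomes, and the uniform distribution is one of them:

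\begin{lem}\label{lem:uniform}
If $M=(n+1)d$, then $X_k=A_{(k+1)d}-A_{kd}$, $0\leq k\leq n$, defines a uniform point on $\Delta^n_d$. Moreover, $\Vol(\Delta^n_d)=\Gamma_d(d)^{n+1}/\Gamma_d((n+1)d)$.
\end{lem}
\begin{proof}
The matrices $W_k=S^{1/2}X_kS^{1/2}$ are sums of $g_ig_i^*$ over disjoint blocks of size $d$. By \eqref{eq:wishart} their joint density is $\Gamma_d(d)^{-n-1}e^{-\tr S}$. The map $(S,X_1,\ldots,X_n)\mapsto(W_0,\ldots,W_n)$ has Jacobian $(\det S)^{nd}$. Integrating out $S$ leaves the constant density $\Gamma_d((n+1)d)/\Gamma_d(d)^{n+1}$.
\end{proof}

\begin{defu}
For $p,q\geq0$ let $\mathcal{B}(p,q)$ be the set of \textbf{plane partitions in the $p\times q\times d$ box}. These are the $p\times q$ arrays $\Pi(r,s)\in\{0,\ldots,d\}$ that are nonincreasing in $r$ and in $s$. Let $\mathcal{F}(m)$ be the set of $\Pi\in\mathcal{B}(m,m)$ that vanish whenever $r+s>m$.
\end{defu}

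The formulas of MacMahon \cite[Section 7.21]{St} and Proctor \cite{Pr} (see also \cite{KGV}) are
\begin{align}
|\mathcal{B}(p,q)|&=\prod_{j=0}^{d-1}\frac{j!\,(p+q+j)!}{(p+j)!\,(q+j)!},\label{eq:mac}\\
|\mathcal{F}(m)|&=\prod_{1\leq i<j\leq m}\frac{2d+i+j-1}{i+j-1}=\prod_{j=0}^{d-1}\frac{(2j+1)!\,(2m+2j)!}{(m+j)!\,(m+d+j)!}.\label{eq:proctor}
\end{align}
We use the standard bijection between $\mathcal{B}(p,q)$ and families of integer paths $y_1(t)<\cdots<y_d(t)$, $0\leq t\leq p+q$, where $y_i$ goes from $i-1$ to $q+i-1$ by steps $0$ (rests) and $1$ (jumps). In this bijection, $\Pi(r,s)\geq i$ if and only if the $r$th rest of $y_i$ precedes its $(q+1-s)$th jump.

\begin{defu}\label{def:height}
Let $M=p+d$, $M'=q+d$ and
$$
\Lambda=\{(a,b)\in\mathbb{Z}^2\;|\;0\leq a\leq M,\;0\leq b\leq M',\;d\leq a+b\leq M+M'-d\}.
$$
The \textbf{height function} of $\Pi\in\mathcal{B}(p,q)$ on the hexagon $\Lambda$ is $h_\Pi(a,b)=|\{i\;|\;y_i(a+b-d)<b\}|$.
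\end{defu}

Let $d\leq a<M$ and $1\leq b\leq q$. Then $y_1(a+b-d)\geq b$ says that the $b$th jump of $y_1$ precedes its $(a-d+1)$th rest. Thus
\begin{equation}\label{eq:zero}
h_\Pi(a,b)=0\iff\Pi(a-d+1,\,q-b+1)=0 .
\end{equation}

\begin{defu}
Let $K_\pm f(x)=\int_0^\infty f(x\pm u)e^{-u}du$. For a tuple $f=(f_0,\ldots,f_{d-1})$ of real functions, and a Hermitian matrix $Z$ with eigenvalues $x_1<\cdots<x_d$, let
$$
D[f](Z)=D[f](x)=\frac{\det[f_j(x_i)]}{V(x)} .
$$
Operators act on tuples componentwise.
\end{defu}

Since $D[f](x)$ is the determinant of the divided differences of the $f_j$, for functions of class $C^{d-1}$ we have
\begin{equation}\label{eq:wronskian}
\lim_{x\to0}D[f](x)=\det\big[f_j^{(i)}(0)/i!\big]_{0\leq i,j<d}.
\end{equation}
The next two lemmas are essentially known (see \cite{FR,DiW} and \cite{Ro}, respectively). We prove them in the form that we need.

\begin{lem}\label{lem:rankone}
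Let $Z$ have simple spectrum, let $g$ be a standard Gaussian vector and let the $f_j$ be bounded and measurable. Then $Z\pm gg^*$ has simple spectrum almost surely, and
$$E\,D[f](Z\pm gg^*)=D[K_\pm f](Z).$$
\end{lem}
\begin{proof}
By symmetry and unitary invariance it suffices to treat the plus sign with $Z=\mathrm{diag}(x)$. The variables $\xi_i=|g_i|^2$, where $g_i$ is here the $i$th coordinate of $g$, are independent standard exponentials. The eigenvalues $y$ of $Z+gg^*$ satisfy
$$
\prod_j\frac{z-y_j}{z-x_j}=1-\sum_i\frac{\xi_i}{z-x_i},\qquad\text{so that}\qquad\xi_i=-\frac{\prod_j(x_i-y_j)}{\prod_{j\neq i}(x_i-x_j)}.
$$
This is a bijection between $\xi\in(0,\infty)^d$ and the vectors $y$ with $x_1<y_1<x_2<\cdots<x_d<y_d$. Since $\partial\xi_i/\partial y_j=\xi_i/(y_j-x_i)$, Cauchy's determinant shows that its Jacobian is $V(y)/V(x)$. Furthermore, $\sum\xi_i=\sum y_i-\sum x_i$, and for almost every ordered $y$ the indicator of interlacing is $\det[1_{\{y_j>x_i\}}]$. Hence the ordered vector $y$ has density
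$$\frac{V(y)}{V(x)}\det\big[e^{x_i-y_j}1_{\{y_j>x_i\}}\big],$$
and Andr\'eief's identity gives the claim.
\end{proof}

\begin{lem}\label{lem:laguerre}
On $L^2(\mathbb{R})$ the operators $K_+$ and $K_-$ commute and are adjoint to each other. There is an orthonormal basis $(\ell_j)_{j\in\mathbb{Z}}$ of real functions with the following properties.
\begin{enumerate}
\item[(1)] $\ell_j$ is supported on $[0,\infty)$ if $j\geq0$, and on $(-\infty,0]$ if $j<0$.
\item[(2)] $\langle\ell_i,K_\pm\ell_j\rangle$ equals $\frac12$ if $j\in\{i,i\pm1\}$, and $0$ otherwise.
\item[(3)] Let $U=K_+^aK_-^b$ with $a+b=d$. There is a basis $u_0,\ldots,u_{d-1}$ of $\mathrm{span}\{\ell_{-b},\ldots,\ell_{a-1}\}$ such that for all $f\in L^2(\mathbb{R})$ we have $Uf\in C^{d-1}$ and $(Uf)^{(i)}(0)/i!=\langle u_i,f\rangle$.
\end{enumerate}
\end{lem}
\begin{proof}
Under the transform $\hat f(k)=\int f(x)e^{-\mathrm{i}kx}dx$, the operator $K_\pm$ becomes multiplication by $(1\mp\mathrm{i}k)^{-1}$. This gives the first sentence. Define the Laguerre functions by
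$$
\hat\ell_j(k)=\frac{\sqrt2\,z^j}{1+\mathrm{i}k},\qquad z=\frac{1-\mathrm{i}k}{1+\mathrm{i}k}.
$$
They form an orthonormal basis, because $k\mapsto z$ carries $\frac{dk}{\pi(1+k^2)}$ to the uniform measure on the circle. For $j\geq0$, $\hat\ell_j$ is a real linear combination of the functions $(1+\mathrm{i}k)^{-l-1}$, $l\geq0$, which are the transforms of $x^le^{-x}1_{\{x>0\}}/l!$. Together with $\ell_{-j-1}(x)=\ell_j(-x)$ this gives (1). Part (2) follows from $(1\mp\mathrm{i}k)^{-1}=(1+z^{\mp1})/2$.

For (3), let $w(k)=(1+\mathrm{i}k)^a(1-\mathrm{i}k)^b$. The functions $k^i/w(k)$, $0\leq i<d$, are square integrable. So Fourier inversion gives $Uf\in C^{d-1}$ and the stated formula, with $\hat u_i=(-\mathrm{i}k)^i/(i!\,w)$. For $-b\leq j<a$ the function $w\hat\ell_j$ is a real polynomial of degree $d-1$ in $\mathrm{i}k$. Hence these $d$ independent functions $\ell_j$ lie in the span of the $u_i$.
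\end{proof}

\section{First order stochastic dominance}

\begin{defu}\label{def:fosd}
For $X,Y\in\Delta^n_d$ we write $X\leq_sY$ if $Y(\rho)$ \textbf{first order stochastically dominates} $X(\rho)$ for every state $\rho$. Equivalently,
$$X_0+\cdots+X_{k-1}\succeq Y_0+\cdots+Y_{k-1},\qquad1\leq k\leq n.$$
\end{defu}

Dominance says that certain differences of partial sums have no negative eigenvalues. We shall determine the whole joint law of the numbers of their negative eigenvalues.

Let $M,M'\geq d$. Let $A_a$ and $B_b$ be the partial sums of independent Haar rank one measurements with $M$ and $M'$ outcomes, built from $g_i,S$ and from $g'_j,S'$, respectively. Put $L=M+M'$ and fix a lattice path $(a_t,b_t)$, $0\leq t\leq L$, from $(0,0)$ to $(M,M')$. Let $\sigma_t=+$ if its $t$th step increases $a$, and $\sigma_t=-$ if it increases $b$. For $s=(s_d,\ldots,s_{L-d})$ with entries in $(0,1]$ define
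$$
\Phi(s)=E\prod_{t=d}^{L-d}s_t^{\nu(A_{a_t}-B_{b_t})},\qquad
\Phi_\varepsilon(s)=E\Big[1_{\{\|Z_L\|<\varepsilon\}}\prod_{t=d}^{L-d}s_t^{\nu(Z_t)}\Big],
$$
where $Z_t=\sum_{i\leq a_t}g_ig_i^*-\sum_{j\leq b_t}g'_jg_j'^*$. The process $Z_t$ has independent increments, and the following lemma allows us to work with it.

\begin{lem}\label{lem:bridge}
There is $c_1>0$, independent of $s$, such that $\lim_{\varepsilon\to0}\varepsilon^{-d^2}\Phi_\varepsilon(s)=c_1\Phi(s)$.
\end{lem}
\begin{proof}
We first show that $A_a-B_b$ is almost surely nonsingular for $(a,b)\in\Lambda$. Its determinant is a real analytic function on the connected group $U(M)\times U(M')$, so one nonsingular example suffices. By the definition of $\Lambda$ there is an integer $k$ with
$$\max\{0,\,d-b,\,d-M+a\}\leq k\leq\min\{d,\,a,\,M'-b\}.$$
Take the vectors of each measurement to be the standard basis, padded with zero vectors. These inequalities allow us to order them so that $A_a$ projects on the first $k$ coordinates and $B_b$ on the other $d-k$. This is the required example.

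Now $Z_t=S^{1/2}A_{a_t}S^{1/2}-S'^{1/2}B_{b_t}S'^{1/2}$, and $(A,B)$ is independent of $(S,S')$. Let $\phi(S,S')\in[0,1]$ be the expectation of $\prod s_t^{\nu(Z_t)}$ over $(A,B)$. Sylvester's law of inertia gives $\phi(S,S)=\Phi(s)$. By nonsingularity and dominated convergence, $\phi(S,S')\to\Phi(s)$ as $S'\to S$. The densities $w,w'$ of $S,S'$ are bounded, and continuous on the open cone, by \eqref{eq:wishart}. Since $Z_L=S-S'$, dominated convergence yields
$$
\varepsilon^{-d^2}\Phi_\varepsilon(s)=\int w(S)\,\varepsilon^{-d^2}\!\!\int_{\|S'-S\|<\varepsilon}\!\!w'(S')\phi(S,S')\,dS'dS\longrightarrow\Vol\{\|Z\|<1\}\,\Phi(s)\int ww'.\qedhere
$$
\end{proof}

Let $\Theta_t$ be the operator that multiplies a function by $s_t$ on $(-\infty,0)$ and by $1$ elsewhere, and let
$$
R=\Theta_dK_{\sigma_{d+1}}\Theta_{d+1}\cdots K_{\sigma_{L-d}}\Theta_{L-d}.
$$

\begin{lem}\label{lem:det}
There is a constant $c_2$, independent of $s$, such that
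$$
\lim_{\varepsilon\to0}\varepsilon^{-d^2}\Phi_\varepsilon(s)=c_2\det\big[\langle\ell_{i-b_d},\,R\,\ell_{j+M'-d-b_{L-d}}\rangle\big]_{0\leq i,j<d}.
$$
\end{lem}
\begin{proof}
Let $U=K_{\sigma_1}\cdots K_{\sigma_d}$, and let $U'$ be the adjoint of $K_{\sigma_{L-d+1}}\cdots K_{\sigma_L}$. Thus
$$
U=K_+^{a_d}K_-^{b_d},\qquad U'=K_+^{M'-b_{L-d}}K_-^{M-a_{L-d}}.
$$
Let $u_i$ and $u'_j$ be the functions that Lemma \ref{lem:laguerre}(3) attaches to $U$ and $U'$. They are bases of the spans of the $\ell_{i-b_d}$ and of the $\ell_{j+M'-d-b_{L-d}}$, $0\leq i,j<d$, respectively, and they do not depend on $s$. So it suffices to show that the limit is a constant multiple of $\det[\langle u_i,Ru'_j\rangle]$.

Let $Z$ have simple spectrum. For any tuple $f$ we have $s_t^{\nu(Z)}D[f](Z)=D[\Theta_tf](Z)$. For $f_j(x)=x^j1_{\{|x|<\varepsilon\}}$ we have $D[f](Z)=1_{\{\|Z\|<\varepsilon\}}$. Integrating out the increments of $Z_t$ with Lemma \ref{lem:rankone}, from the last to the first, we obtain for this $f$
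$$
E\Big[1_{\{\|Z+Z_L\|<\varepsilon\}}\prod_{t=d}^{L-d}s_t^{\nu(Z+Z_t)}\Big]=D[URU'^*f](Z).
$$
Let $Z\to0$. Almost surely $\|Z_L\|\neq\varepsilon$. For $t\geq d$ also $\det Z_t\neq0$ almost surely, since it is a nonzero polynomial in Gaussian variables. Hence the left side tends to $\Phi_\varepsilon(s)$. Put $F_i=U'R^*u_i\in C^{d-1}$. By \eqref{eq:wronskian} and Andr\'eief's identity,
$$
\Phi_\varepsilon(s)=\det\big[\langle u_i,RU'^*f_j\rangle\big]=\det\Big[\int_{-\varepsilon}^{\varepsilon}F_i(x)x^jdx\Big]=\frac1{d!}\int_{[-\varepsilon,\varepsilon]^d}D[F](x)\,V(x)^2dx.
$$
The integral of $V^2$ over this cube is a constant multiple of $\varepsilon^{d^2}$. By \eqref{eq:wronskian} again, as $x\to0$ the function $D[F](x)$ tends to $\det[\langle u'_j,R^*u_i\rangle]=\det[\langle u_i,Ru'_j\rangle]$.
\end{proof}

We arrive at our main result.

\begin{theorem}\label{thm:main}
Let $A_a$ and $B_b$ be the partial sums of independent Haar rank one measurements on $\mathbb{C}^d$ with $M\geq d$ and $M'\geq d$ outcomes. Let $\Pi$ be uniform on $\mathcal{B}(M-d,M'-d)$. If $\mathcal{C}\subseteq\Lambda$ is a chain in the coordinatewise order, then
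$$
\big(\nu(A_a-B_b)\big)_{(a,b)\in\mathcal{C}}\quad\text{and}\quad\big(h_\Pi(a,b)\big)_{(a,b)\in\mathcal{C}}
$$
have the same law.
\end{theorem}
\begin{proof}
Choose the lattice path $(a_t,b_t)$ to pass through $\mathcal{C}$. We compute the determinant of Lemma \ref{lem:det} in the basis $(\ell_j)$. By Lemma \ref{lem:laguerre}(1), $\Theta_t$ is diagonal, with entry $s_t$ for $j<0$ and $1$ for $j\geq0$. By Lemma \ref{lem:laguerre}(2) it follows that $2^{L-2d}\langle\ell_i,R\ell_j\rangle$ is a sum over integer paths $x(d)=i,x(d+1),\ldots,x(L-d)=j$ with $x(t)-x(t-1)\in\{0,\sigma_t1\}$. The weight of a path is the product of those $s_t$ for which $x(t)<0$.

Put $y(t-d)=x(t)+b_t$. For either sign $\sigma_t$, the steps of $y$ are $0$ and $1$, and $x(t)<0$ becomes $y(t-d)<b_t$. The entry $(i,j)$ of the determinant corresponds to the paths $y$ from $i$ to $j+M'-d$ in $L-2d$ steps. Two such paths cannot change their order without meeting. By the Lindstr\"om--Gessel--Viennot lemma \cite{GV}, the determinant is therefore $2^{-d(L-2d)}$ times the total weight of the nonintersecting families. These are the elements of $\mathcal{B}(M-d,M'-d)$. Lemmas \ref{lem:bridge} and \ref{lem:det} now give
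$$
\Phi(s)=c\sum_{\Pi}\prod_{t=d}^{L-d}s_t^{h_\Pi(a_t,b_t)},
$$
with $c$ independent of $s$. Setting all $s_t=1$ shows that $c=1/|\mathcal{B}(M-d,M'-d)|$. Hence the two random vectors have the same generating polynomial.
\end{proof}

\begin{rem}
The assumption that $\mathcal{C}$ is a chain cannot be dropped. For $d=2$ and $M=M'=3$ we always have $h_\Pi(1,2)-h_\Pi(2,1)\leq1$. On the other hand, let $v_1,v_2,v_3\in\mathbb{R}^2$ have squared length $\frac23$ and mutual angles $120^\circ$, and let the $j$th vector of the second measurement be $v_{4-j}$ rotated by $90^\circ$. Then $A_2-B_1=I/3$ and $A_1-B_2=-I/3$. By continuity, $\nu(A_1-B_2)-\nu(A_2-B_1)=2$ with positive probability.
\end{rem}

As a first consequence we get a matrix ballot theorem in product form. For $d=1$ it gives $\frac1{m+1}$.

\begin{prop}\label{prop:ballot}
Let $M=M'=m+d$ with $m\geq0$. The probability that $A_{k+d-1}\succeq B_k$ for all $1\leq k\leq m$ is
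$$
\eta(m):=\frac{|\mathcal{F}(m)|}{|\mathcal{B}(m,m)|}=\prod_{j=0}^{d-1}\frac{(2j+1)!}{j!}\cdot\frac{\prod_{l=1}^{j}(2m+j+l)}{\prod_{l=1}^{d}(m+j+l)}.
$$
\end{prop}
\begin{proof}
By Theorem \ref{thm:main} and \eqref{eq:zero}, this is the probability that $\Pi(k,m+1-k)=0$ for all $k$, that is, $\Pi\in\mathcal{F}(m)$. Now use \eqref{eq:mac} and \eqref{eq:proctor}.
\end{proof}

\begin{defu}
Let $C_d(n)$ be the number of $\Pi\in\mathcal{B}(nd,nd)$ that are supported on the \textbf{dilated staircase} $\{(r,s)\;|\;\lceil r/d\rceil+\lceil s/d\rceil\leq n\}$. Let $T$ be the infinite band matrix with entries $T_{ij}=\binom{2d}{d+j-i}$, $i,j\geq0$.
\end{defu}

\begin{theorem}\label{thm:exact}
Let $X,Y$ be independent and uniform on $\Delta^n_d$. Then
$$
P[X\textnormal{ and }Y\textnormal{ are $\leq_s$-comparable}]=2P[X\leq_sY]=\frac{2\,C_d(n)}{|\mathcal{B}(nd,nd)|},
$$
and $C_d(n)=\det\big[(T^{n-1})_{ij}\big]_{0\leq i,j<d}$.
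\end{theorem}
\begin{proof}
The first equality holds by symmetry, since $\leq_s$ is antisymmetric and $P[X=Y]=0$. Take $M=M'=(n+1)d$. By Lemma \ref{lem:uniform}, $P[X\leq_sY]$ is the probability that $\nu(A_{kd}-B_{kd})=0$ for $1\leq k\leq n$. By Theorem \ref{thm:main} and \eqref{eq:zero}, it equals the probability that
$$\Pi\big((k-1)d+1,\,(n-k)d+1\big)=0,\qquad1\leq k\leq n.$$
These cells are exactly the minimal cells outside the dilated staircase. This proves the second equality.

In terms of paths, the condition is that all the numbers $x_i(k)=y_i((2k-1)d)-kd$ are nonnegative. For $k=1$ and $k=n$ it forces $x_i(k)=i-1$, and so it determines the first $d$ and the last $d$ steps of every path. Between $k$ and $k+1$ a single path can move from $x$ to $x'$ in $\binom{2d}{d+x'-x}$ ways. The Lindstr\"om--Gessel--Viennot lemma gives the determinant.
\end{proof}

\begin{rem}
The numbers $C_1(n)$ are the Catalan numbers. For a qubit, $C_2(1)=1$, $C_2(2)=6^2-4^2=20$ and $C_2(3)=53\cdot69-52^2=953$. So two uniform qubit measurements with $2$, $3$ and $4$ outcomes are comparable with probability $\frac1{10}$, $\frac{10}{441}$ and $\frac{953}{113256}$, respectively.
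\end{rem}

Comparing the dilated staircase with ordinary staircases gives bounds that hold in every regime.

\begin{prop}\label{prop:bounds}
Let $X,Y$ be independent and uniform on $\Delta^n_d$, and let $\tau=d(d+1)/2$. For all $n$ and $d$,
$$
6^{-d^2}(n+1)^{-\tau}\leq P[X\leq_sY]\leq\min\big\{2^{d^2}n^{-\tau},\,(2/3)^{d^2}\big\}.
$$
In particular, $-\log P[X\leq_sY]$ is within absolute constant factors of $d^2\log(n+1)$.
\end{prop}
\begin{proof}
The factors in the formula for $\eta(m)$ satisfy
$$
(j+1)^{j+1}\leq\frac{(2j+1)!}{j!}\leq(2d)^{j+1},\qquad1\leq\frac{2m+j+l}{m+j+l}\leq2,\qquad m\leq m+j+l\leq m+2d.
$$
Also $\prod_{j=1}^d(j/d)^j\geq e^{-d^2/e}$, because $x\log x\geq-1/e$. Hence
$$
e^{-d^2/e}\Big(\frac{d}{m+2d}\Big)^{\tau}\leq\eta(m)\leq2^{d^2}\Big(\frac dm\Big)^{\tau},
$$
where the lower bound holds also for $m=0$. The dilated staircase contains $\{r+s\leq(n-1)d\}$ and is contained in $\{r+s\leq nd\}$. By \eqref{eq:mac}, $|\mathcal{B}(m,m)|\leq4^d|\mathcal{B}(m-1,m-1)|$. Therefore
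$$4^{-d^2}\eta((n-1)d)\leq P[X\leq_sY]\leq\eta(nd).$$
Since $4e^{1/e}<6$, this gives the lower bound and the first upper bound. Finally, $C_d(n)\leq|\mathcal{B}(nd,nd-d)|$, and for $1\leq q\leq nd$ we have
$$\frac{|\mathcal{B}(nd,q)|}{|\mathcal{B}(nd,q-1)|}=\prod_{j=0}^{d-1}\Big(1+\frac{nd}{q+j}\Big)\geq\Big(\frac32\Big)^d.$$
Applying this $d$ times gives the second upper bound.
\end{proof}

To find the limiting constant for fixed $d$ we diagonalize $T$.

\begin{defu}\label{def:kappa}
For $\mu\in\mathbb{C}\setminus[0,4]$ let $\zeta(\mu)$ be the solution of $\zeta+\zeta^{-1}=\mu-2$ with $|\zeta|<1$, and let $\zeta_l=\zeta(e^{2\pi\mathrm{i}l/d}\mu)$ whenever this is defined. For $\mu>0$ define $\beta$, $Q_\mu$ and $\psi_i$ by
$$
\beta(\mu)=\prod_{l=1}^{d-1}(-\zeta_l),\qquad Q_\mu(x)=\big(1-(\mu-2)x+x^2\big)\prod_{l=1}^{d-1}(1-\zeta_lx),\qquad\frac1{Q_\mu(x)}=\sum_{i\geq0}\psi_i(\mu)x^i.
$$
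The functions $\beta$ and $\psi_i$ are analytic on $(0,\infty)$. They are real because $\zeta_{d-l}=\overline{\zeta_l}$, and $\beta>0$ because in addition $\zeta(-\mu)<0$. Let
$$
\omega_d=\det\big[\psi_i^{(j)}(4)/j!\big]_{0\leq i,j<d},\qquad\kappa_d=\omega_d^2\,\beta(4)^d\Big(\frac4d\Big)^{d(d-1)/2}\,\prod_{j=0}^{d-1}(2j+1)!!.
$$
\end{defu}

The next lemma is an instance of Rosenblum's spectral theory of Toeplitz operators \cite{Ro}. We include a direct proof.

\begin{lem}\label{lem:spectral}
Write $\mu=2+2\cos\theta$ with $0<\theta<\pi$. Then
$$(T^{n-1})_{ij}=\frac d\pi\int_0^4\mu^{nd-1}\beta(\mu)\psi_i(\mu)\psi_j(\mu)\sin\theta\,d\mu .$$
\end{lem}
\begin{proof}
The matrix $T$ is the Toeplitz operator on $\ell^2(\mathbb{Z}_{\geq0})$ with symbol $(2+z+z^{-1})^d$. The symbol lies strictly between $0$ and $4^d$ almost everywhere on the circle. So the spectrum of $T$ is contained in $[0,4^d]$ and the endpoints are not eigenvalues.

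Let $\mathrm{Im}\,\lambda>0$ and let $\mu$ be the principal $d$th root of $\lambda$. Put $\varphi(z)=\prod_{l=0}^{d-1}(1-\zeta_lz)$ and $\gamma=\prod_{l=0}^{d-1}(-\zeta_l)$. Then $(2+z+z^{-1})^d-\lambda=\gamma^{-1}\varphi(z^{-1})\varphi(z)$. If $J$ is the unilateral shift, then $J^*J=I$ gives $T-\lambda=\gamma^{-1}\varphi(J^*)\varphi(J)$. Both factors are invertible, since $|\zeta_l|<1$. Thus, for $x,y\in(-1,1)$,
$$
\sum_{i,j\geq0}\big((T-\lambda)^{-1}\big)_{ij}\,x^iy^j=\frac{\gamma}{\varphi(x)\varphi(y)(1-xy)}.
$$
The coefficients extend continuously to $\lambda\in(0,4^d)$, where $\zeta_0$ becomes $e^{-\mathrm{i}\theta}$. There
$$
\mathrm{Im}\,\frac{-\zeta_0}{(1-\zeta_0x)(1-\zeta_0y)}=\frac{(1-xy)\sin\theta}{|1-\zeta_0x|^2\,|1-\zeta_0y|^2},
$$
so the imaginary part of the generating function is $\beta(\mu)\sin\theta/(Q_\mu(x)Q_\mu(y))$. By Stieltjes inversion, the entry $(i,j)$ of the spectral measure of $T$ is $\frac1\pi\beta\psi_i\psi_j\sin\theta\,d\lambda$. It remains to integrate $\lambda^{n-1}$ and substitute $\lambda=\mu^d$.
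\end{proof}

\begin{theorem}\label{thm:asym}
Fix $d$ and let $X,Y$ be independent and uniform on $\Delta^n_d$. Then $\kappa_d>0$ and, as $n\to\infty$,
$$P[X\textnormal{ and }Y\textnormal{ are $\leq_s$-comparable}]\sim\frac{2\kappa_d}{n^{d(d+1)/2}}.$$
\end{theorem}
\begin{proof}
Let $m=nd$. By Theorem \ref{thm:exact}, Lemma \ref{lem:spectral} and Andr\'eief's identity,
$$
C_d(n)=\frac1{d!}\Big(\frac d\pi\Big)^d\int_{[0,4]^d}\det[\psi_i(\mu_j)]^2\prod_{j=1}^d\mu_j^{m-1}\beta(\mu_j)\sin\theta_j\,d\mu_j .
$$
The integrand is nonnegative, and it is integrable for $n=1$. So for fixed small $\delta>0$, the region where some $\mu_j<4-\delta$ contributes $O(4^{md}(1-\delta/4)^m)$, which is negligible. On the remaining region substitute $\mu_j=4e^{-t_j/m}$, so that $\mu_j^{m-1}|d\mu_j|=4^me^{-t_j}dt_j/m$. Uniformly there,
$$
\frac{\det[\psi_i(\mu_j)]}{V(\mu)}=\omega_d+O(\delta),\qquad\frac{\sin\theta_j}{2\sqrt{t_j/m}}=1+O(\delta),\qquad\frac{V(\mu)^2}{(4/m)^{d(d-1)}V(t)^2}=1+O(\delta).
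$$
The Laguerre case of Selberg's integral is $\frac1{d!}\int_{(0,\infty)^d}V(t)^2\prod_j\sqrt{t_j}\,e^{-t_j}dt=\prod_{j=0}^{d-1}j!\,\Gamma(j+\frac32)$. Letting $n\to\infty$ and then $\delta\to0$, we get
$$
C_d(n)=\big(\omega_d^2\beta(4)^d+o(1)\big)\Big(\frac{2d\,4^m}{\pi m^{3/2}}\Big)^d\Big(\frac4m\Big)^{d(d-1)}\prod_{j=0}^{d-1}j!\,\Gamma\big(j+\tfrac32\big).
$$
By \eqref{eq:mac} and Stirling's formula,
$$
|\mathcal{B}(m,m)|\sim\Big(\frac{4^m}{\sqrt{\pi m}}\Big)^d\Big(\frac2m\Big)^{d(d-1)/2}\,\prod_{j=0}^{d-1}j!.
$$
Dividing, and using $\Gamma(j+\frac32)=\sqrt\pi\,(2j+1)!!/2^{j+1}$, we find that $n^{d(d+1)/2}P[X\leq_sY]\to\kappa_d$. Finally, Proposition \ref{prop:bounds} shows that $\kappa_d\geq6^{-d^2}$.
\end{proof}

\begin{rem}
The constants $\kappa_d$ are algebraic numbers, and $\kappa_1=1$. For $d=2$ we have $\psi_0=1$, $\psi_1=\mu-2-\beta$ and $\beta+\beta^{-1}=\mu+2$. Hence $\beta(4)=3-2\sqrt2$ and $\omega_2=1/(1-\beta(4)^2)$, which gives $\kappa_2=\frac3{16}$. Two uniform qubit measurements are therefore comparable with probability asymptotic to $\frac{3}{8n^3}$.
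\end{rem}

\section{Monotone likelihood ratio}

\begin{defu}
For $X,Y\in\Delta^n_d$ we write $X\leq_rY$ if $Y(\rho)$ dominates $X(\rho)$ in the \textbf{monotone likelihood ratio order} for every state $\rho$, that is,
$$\tr(\rho Y_i)\tr(\rho X_j)\leq\tr(\rho X_i)\tr(\rho Y_j),\qquad0\leq i<j\leq n.$$
\end{defu}

Applying the classical implication in each state shows that $X\leq_rY$ implies $X\leq_sY$. In this section $d$ is fixed, and implied constants may depend on it. We use the coordinates $G_i=(X_i+Y_i)/2$ and $H_i=(Y_i-X_i)/2$. Note that $G\in\Delta^n_d$ and that this change of coordinates multiplies volumes by $2^{-nd^2}$.

\begin{lem}\label{lem:ratio}
Suppose that all the $G_i$ are positive definite. Then $X\leq_rY$ if and only if, for every state $\rho$, the numbers $\tr(\rho H_i)/\tr(\rho G_i)\in[-1,1]$ are nondecreasing in $i$.
\end{lem}
\begin{proof}
Write $g_i=\tr\rho G_i>0$ and $h_i=\tr\rho H_i$. The inequality $(g_i+h_i)(g_j-h_j)\leq(g_i-h_i)(g_j+h_j)$ reduces to $h_ig_j\leq g_ih_j$.
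\end{proof}

\begin{theorem}\label{thm:mlr}
Fix $d$ and let $X,Y$ be independent and uniform on $\Delta^n_d$. Then
$$P[X\textnormal{ and }Y\textnormal{ are $\leq_r$-comparable}]=(n!)^{-d^2}e^{O(n)}.$$
\end{theorem}
\begin{proof}
By Lemma \ref{lem:uniform} and Stirling's formula, $\Vol(\Delta^n_d)=n^{-nd^2}e^{O(n)}$. So we must show that the set of $(G,H)$ with $X\leq_rY$ has volume $n^{-3nd^2}e^{O(n)}$.

For the upper bound, fix states $\rho_1,\ldots,\rho_{d^2}$ that form a basis of the Hermitian matrices, and fix $G$ in the interior of $\Delta^n_d$. By Lemma \ref{lem:ratio}, for each $l$ the vector $(\tr\rho_lH_i)_{1\leq i\leq n}$ lies in a set of volume
$$\frac{2^n}{n!}\prod_{i=1}^n\tr(\rho_lG_i)\leq\frac{2^n}{n!\,n^n},$$
where we used the inequality of the means. Hence the admissible $H$ have volume at most $n^{-2nd^2}e^{O(n)}$. Integrating over $G$ gives the upper bound.

For the lower bound, let $N=n+1$ and $t_i=(i-n/2)/N$. Choose Hermitian matrices $U_1,\ldots,U_n$ of norm at most $\frac1{8N}$ and $W_1,\ldots,W_n$ of norm at most $\frac1{8N^2}$, and put $U_0=U_N=W_0=W_N=0$. For $0\leq i\leq n$ define
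$$
G_i=\frac IN+U_{i+1}-U_i,\qquad H_i=t_iG_i-\frac1N\sum_{j=0}^nt_jG_j+W_{i+1}-W_i .
$$
Then $\sum G_i=I$, $\sum H_i=0$ and $G_i\succeq\frac3{4N}I$. Summation by parts gives $\sum_jt_jG_j=-\frac1N\sum_jU_j$, and so $\|H_i-t_iG_i\|\leq\frac3{8N^2}$. It follows that for every state $\rho$,
$$\Big|\frac{\tr\rho H_i}{\tr\rho G_i}-t_i\Big|\leq\frac1{2N}.$$
These ratios are therefore nondecreasing in $i$ and lie in $[-\frac12,\frac12]$. Hence $X=G-H$ and $Y=G+H$ belong to $\Delta^n_d$, and $X\leq_rY$. The map $(U,W)\mapsto(G_i,H_i)_{1\leq i\leq n}$ is affine and block triangular with determinant $\pm1$, and its domain has volume $n^{-3nd^2}e^{O(n)}$. This gives the lower bound.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BO} A. Borodin and G. Olshanski, The ASEP and determinantal point processes, \emph{Comm. Math. Phys.} 353 (2017).
\bibitem{CCGO} F. D. Cunden, J. Czartowski, G. Gramegna and A. de Oliveira Junior, Relative volume of comparable pairs under semigroup majorization, arXiv:2410.23196.
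\bibitem{DeW} D. Denisov and V. Wachtel, Random walks in cones, \emph{Ann. Probab.} 43 (2015).
\bibitem{DiW} A. B. Dieker and J. Warren, On the largest-eigenvalue process for generalized Wishart random matrices, \emph{ALEA} 6 (2009).
\bibitem{FR} P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{Fr} S. Fried, The probability that two random points on the $n$-probability simplex are comparable with respect to the first order stochastic dominance and the monotone likelihood ratio partial orders, arXiv:1910.01752.
\bibitem{Fr2} S. Fried, On the restrictiveness of the hazard rate order, arXiv:2009.02414.
\bibitem{GV} I. Gessel and G. Viennot, Binomial determinants, paths, and hook length formulae, \emph{Adv. Math.} 58 (1985).
\bibitem{GK} B. V. Gnedenko and V. S. Korolyuk, On the maximum discrepancy between two empirical distributions, \emph{Dokl. Akad. Nauk SSSR} 80 (1951).
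\bibitem{Go} N. R. Goodman, Statistical analysis based on a certain multivariate complex Gaussian distribution (an introduction), \emph{Ann. Math. Statist.} 34 (1963).
\bibitem{HJN} T. Heinosaari, M. A. Jivulescu and I. Nechita, Random positive operator valued measures, arXiv:1902.04751.
\bibitem{JKM} V. Jain, M. Kwan and M. Michelen, Entangled states are typically incomparable, arXiv:2406.03335.
\bibitem{KGV} C. Krattenthaler, A. J. Guttmann and X. G. Viennot, Vicious walkers, friendly walkers and Young tableaux II: with a wall, \emph{J. Phys. A} 33 (2000).
\bibitem{Pr} R. A. Proctor, Odd symplectic groups, \emph{Invent. Math.} 92 (1988).
\bibitem{Ro} M. Rosenblum, A concrete spectral theory for self-adjoint Toeplitz operators, \emph{Amer. J. Math.} 87 (1965).
\bibitem{St} R. P. Stanley, \emph{Enumerative Combinatorics}, Vol. 2, Cambridge University Press, 1999.
\end{thebibliography}

\end{document}
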